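# Spread in round trip times matters: a packet-level derivation of the M/D/1/B model for TCP with small buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluid models of TCP with small Drop-Tail buffers take their loss probability from a queue with Poisson arrivals, although TCP transmits at instants which the queue itself has determined. We derive this law from the packet dynamics, as the number of flows and the link capacities grow in proportion to $N$ with buffers fixed. Packets have equal size. Flows start at Poisson times, have independent parameters, and follow deterministic loss-driven window algorithms.

Suppose that round trip times are spread over many bottleneck transmission times. Suppose also that sources are paced, or are self-clocked behind slow access links whose packet spacings are similarly spread. Then, on every bounded time interval, a single bottleneck is asymptotically an $M/D/1/B$ queue at the instantaneous load, and the load solves a closed delay equation. We also identify the limit for feedforward networks and for fast access links. For self-clocked sources, the condition on round trip times cannot be weakened.

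For bounded transfers through one link, with a fixed Lipschitz parameter density, arbitrarily small host jitter and a stable limit equation, the law persists up to time $N^\beta$ for every $\beta<1$. In that setting, a buffer logarithmic in the transfer size gives stability at any offered load below one.

## I. Introduction

The case for small router buffers rests on one modelling step. A small queue changes much faster than a TCP window, so its arrivals are treated as Poisson with the current aggregate rate. Raina and Wischik [2], and Raina, Towsley and Wischik [3], argued for this step heuristically. Ghosh, Jagannathan and Raina [1] based their stability analysis of Compound TCP on it, and it remains in use [4].

The authors of [1] point out that the step applies an open-loop formula to a closed-loop system, and they test it by simulation. The difficulty is self-clocking. A packet is usually released by an acknowledgement, so the arrivals at a link are largely its own earlier departures. Those departures are far from Poisson, and a Drop-Tail router adds no randomness. Floyd and Jacobson [5] showed that the resulting phase effects can be severe.

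Earlier rigorous work does not treat this dependence. The Poisson limit of Cao and Ramanan [6] concerns independent open-loop sources. Enachescu et al. [7] obtain logarithmic buffer sizes from Poisson or independence assumptions on packet injections, and Deb and Srikant [8] also start from random packet emission. The mean-field theorems of McDonald and Reynier [9] and of Graham and Robert [10] take a random loss mechanism as part of the model. Spang, Arslan and McKeown [11] analyse buffer requirements at the level of windows. We know of no derivation of the Poisson law from self-clocked sources and a deterministic Drop-Tail queue. This paper gives one.

### A. Statistical properties

The deciding quantity is the spread $\sigma$ of the round trip times, measured against a transmission time, which is of order $1/N$. If $N\sigma$ stays bounded, neighbouring packets meet again one round later. If $N\sigma\to\infty$, and the spacings of any slow access links are also spread, such repeated encounters become rare. The spread may still tend to zero, so a fluid model cannot tell the two cases apart.

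### B. Dynamical properties

The limit is a delay equation for the traffic. Its validity on bounded intervals needs no stability assumption. Thus, under the conditions above, the $M/D/1/B$ law holds at the instantaneous load even while windows synchronise. For this part we follow the history of a packet backwards and compare it with a tree. This idea comes from kinetic theory [12], and our version is closest to the interaction graphs of Graham and Méléard [13].

The history grows exponentially, so this method stops at roughly logarithmic times. To go further we restart it repeatedly, conditioning on the past. Conditioning leaves fine structure in the arrival rate. We show that the spread in delays removes this structure to first order.

Our contributions are as follows.

1. We show that the Poisson law fails for self-clocked sources when $N\sigma$ is bounded (Result 1).
2. Under a dispersion condition, we derive the many-flows limit in any feedforward network, with an explicit error (Result 2).
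3. For bounded transfers through one link, with small jitter and a stable limit, we extend the law to polynomially long times (Result 3). In that setting, logarithmic buffers give stability below full load (Result 4).

Section II describes the model. Sections III to VI prove the four results in order, and Section VII lists what remains open.

## II. Packet-level model

### A. Network

There are finitely many FIFO Drop-Tail links. Link $l$ transmits a packet in time $1/(Nc_l)$ and holds $B_l\ge1$ packets, including the one in service.

There are finitely many classes of flows. Class $r$ has a fixed route, and $d_{rl}$ is the propagation time from its first link to link $l$. Put $d_r=\max_l d_{rl}$ and $d_*=\max_r d_r$. The network is *feedforward*: the links can be numbered so that every route is increasing.

We call time measured in units of $1/N$ *fast time*. The *fate* of a packet is either "lost" or its total queueing and transmission delay in fast time. No packet spends more than $b=\sum_l B_l/c_l$ units of fast time in the queues.

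### B. Compound TCP and other sources

Flows of class $r$ start at the points $s$ of a Poisson process of rate $N\nu_r(s)$, independently across classes. Each $\nu_r$ is Lipschitz, is bounded by $\bar\nu$, and vanishes for $s\le0$.

Each flow draws an independent parameter $\theta$ from a law $\pi_r$. This specifies its round trip propagation time $\tau$, access link, file size and protocol. We assume $\tau\ge d_r+\tau_0$ for a fixed $\tau_0>0$. Files may be short, heavy-tailed or infinite. Long-lived flows correspond to infinite files and a compactly supported $\nu_r$.

A delivered packet is acknowledged after time $\tau$ plus its queueing and transmission delay. A timeout occurs when no packet of the flow has entered the network for time $2\tau$.

A *window algorithm* releases some packets at the start, at each acknowledgement and at each timeout. The number released depends only on the file size and on the sequence of acknowledgements and timeouts so far. A timeout that releases nothing ends the flow. This covers Reno, HighSpeed TCP, and Compound TCP in the loss-driven form used in [1].

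We consider three ways for packets to enter the network.

**(a) Self-clocked, slow access link.** A released packet enters as soon as time $\Delta$ has passed since the flow's previous entry. Here $\Delta_*\le\Delta\le\tau$, with $\Delta_*>0$ fixed.

**(b) Self-clocked, fast access link.** The same rule applies with $\Delta=\delta_0/N$, for a fixed $\delta_0\ge0$. At most $W$ packets are sent in a round.

**(c) Paced.** Consecutive packets enter $\tau/w$ apart, where $w\in\{1,\dots,W\}$ is the current window.

Once the start times and parameters are drawn, the whole system is deterministic.

### C. Slots and dispersion

One description covers all three cases. A flow has finitely or countably many *slots* $k$, with *nominal times* $s+a_k(\theta)$, where $a_k\ge0$. These include every time at which it could transmit, under any pattern of losses, if queueing and transmission took no time.

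In slot $k$ the flow sends a *flight*. Its *shape* $\zeta_k$ is a possibly empty list of *offsets* $\delta$, and one packet enters at time $s+a_k+\delta/N$ for each offset. The *outcome* of the slot is the list of fates of these packets. Simultaneous events at a link are processed departures first. Arrivals are then ordered by class, nominal time and order of sending.

We use three properties, with fixed constants $\kappa$ and $W$.

- **(A1)** The shape $\zeta_k$ is a measurable function of the class, of $\theta$, and of the outcomes of the slots $j$ with $a_j\le a_k-d_r-\tau_0$.
- **(A2)** We have $k\le(2+a_k)^\kappa$. A flight has at most $W$ packets, with offsets in $[0,(2+a_k)^\kappa]$.
- **(A3)** For all $r$, all $j\ne k$ and all real $y$,
$$\pi_r\big(a_k-a_j\in[y,y+1/N]\big)\le\eta .$$

The laws $\pi_r$, the functions in (A1), and $\eta$ may depend on $N$.

We check these properties for large $N$, assuming that $\tau$ has density at most $1/\sigma$, with $\sigma\le1$. Acknowledgements return in the order of sending and before any timeout. Hence the decisions of a self-clocked source depend on fates only through losses. In all three cases feedback takes at least time $\tau$, which gives (A1).

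In case (a) the slots are $n\tau+m\Delta$, with integers $n,m\ge0$, numbered by increasing $n+m$. Each holds at most one packet, and the offset of the $i$th packet is at most $(i-1)b$. This gives (A2). If $\Delta$ is independent of $\tau$ and also has density at most $1/\sigma$, then (A3) holds with $\eta=1/(N\sigma)$.

In case (b) the slots are $n\tau$. Offsets grow by at most $b+W\delta_0$ per round, and again $\eta=1/(N\sigma)$.

In case (c) the slots are the multiples of $\tau/W!$. Offsets vanish, decisions again depend only on losses, and $\eta=W!/(N\sigma)$.

### D. The limit model

Propagation delays are very long in fast time, so we unfold them. A *node* $(l,h)$ is a copy of link $l$, with transmission time $1/c_l$ and buffer $B_l$. An *input* $(q,d)$, with class $q$ and *lag* $d$, sends packets through the nodes $(l,d+d_{ql})$ along route $q$, with no propagation delay.

The network $\mathcal N_r$ consists of the nodes used by input $(r,0)$, the first nodes of all inputs $(q,0)$, and all nodes upstream of these. It is finite because the routes are feedforward. Let $\mathcal D_r$ be the set of inputs whose first node lies in $\mathcal N_r$. Every lag in $\mathcal D_r$ is at most $d_r$. To *view the real network from time $t$* is to identify node $(l,h)$ at fast time $u$ with link $l$ at time $t+h+u/N$.

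Let $\mu_q(t)$ be finite measures on nonempty shapes. Feed the inputs $(q,d)\in\mathcal D_r$ with independent stationary Poisson processes of flights, of intensities $du\,\mu_q(t+d)(d\zeta)$. Call this open-loop system $\mathcal N_r[\mu,t]$. It empties during every long gap in its input, so its stationary evolution is well defined. Let $Q_{r,t}(\zeta,\cdot)$ be the law of the outcome of one additional flight of shape $\zeta$, placed at fast time $0$ in input $(r,0)$.

Let $P_{r,s,\theta}$ be the law of a single flow whose outcomes are drawn, with fresh randomness in each slot, from $Q_{r,s+a_k}(\zeta_k,\cdot)$. The limit equation is
$$\mu_r(t)(d\zeta)=\sum_k\int\nu_r(t-a_k)\,P_{r,\,t-a_k,\,\theta}(\zeta_k\in d\zeta)\,\pi_r(d\theta).\tag{1}$$
By (A1), the right side uses $\mu$ only up to time $t-\tau_0$, and it vanishes for $t\le0$. Hence (1) has a unique solution, obtained step by step. Its packet rate is $x_r(t)=\int|\zeta|\,\mu_r(t)(d\zeta)$, where $|\zeta|$ is the number of packets.

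In cases (a) and (c), flights are single packets. Independent displacement preserves a stationary Poisson process, so the inputs of $\mathcal N_r[\mu,t]$ are then Poisson packet streams.

For one link with parameters $c$ and $B$, this system is an $M/D/1/B$ queue. Write $L_B(\rho)$ for its blocking probability at load $\rho$, and put $x=\sum_r x_r$. Equation (1) gives
$$x=\Phi(x),\qquad \Phi(y)(t)=\sum_{r,k}\int\nu_r(t-a_k)\,P^{\,y}_{r,\,t-a_k,\,\theta}(\text{slot }k\text{ is used})\,\pi_r(d\theta).\tag{2}$$
Under $P^{\,y}$, a packet with nominal time $t'$ is lost independently with probability $L_B(y(t')/c)$.

## III. Single bottleneck with nearly homogeneous delay

We first show that Poisson start times alone do not give Poisson arrivals.

Take one link and one class of sources of type (a). Let $\tau$ be uniform on $[\tau_*,\tau_*+\sigma_N]$, where $0\le\sigma_N\le1$. Let $\Delta$ be independent of $\tau$, with a fixed bounded density on $[\Delta_*,\tau_*]$. Let $\nu$ be supported in $[0,\tau_*/2]$. Suppose that each flow begins with one packet, whose acknowledgement releases at least one more. Fix $t=\tau_*+s$, where $0<s<\Delta_*$ and $\nu(s)>0$.

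**Result 1.** *The total variation distance between the number of arrivals in $[t,t+1/N]$ and a Poisson variable of mean $x(t)$ tends to zero if and only if $N\sigma_N\to\infty$.*

*If $N\sigma_N\le(B-1)/c$ and $N$ is large, no packet is lost during $[\tau_*,\tau_*+\Delta_*)$, although $L_B(x(t)/c)$ has a positive limit.*

*Proof.* Sufficiency follows from Result 2 below.

During $[\tau_*,\tau_*+\Delta_*)$, each arrival is the first packet released by a first acknowledgement. It occurs exactly $\tau$ after a departure from the link. Departures are at least $1/(Nc)$ apart. So a closed subinterval of length $u/N$ contains at most
$$\lfloor c(u+N\sigma_N)\rfloor+1\tag{3}$$
arrivals.

Along a subsequence on which $N\sigma_N$ is bounded, the count in $[t,t+1/N]$ is therefore bounded. Along the same subsequence, (2) gives
$$x(t)\to\nu(s)\big(1-L_B(\nu(s)/c)\big)>0 .$$
The distance to the Poisson law thus stays away from zero.

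The link is empty just before $\tau_*$. A loss at fast time $u$ into a busy period requires at least $\lfloor cu\rfloor+B+1$ arrivals in that period. If $cN\sigma_N\le B-1$, this contradicts (3). ∎

## IV. Single and multiple bottlenecks with heterogeneous delays

**Result 2.** *Assume (A1)–(A3), with $1/N\le\eta\le1/3$. Let $T\ge2$, and suppose that $x_r(t)\le\bar x$ for all $r$ and all $t\le T+d_*$. There is a constant $A$, depending only on the network, the functions $\nu_r$, and $\tau_0,\kappa,W,\bar x$, such that the following hold whenever*
$$\varepsilon:=\eta\,\big(T+\log(1/\eta)\big)^{AT}\le1 .$$

*(i) Fix $r$ and $t\le T$, and view the real network from time $t$. The joint law of the arrivals and queue contents of $\mathcal N_r$ during fast time $[0,1]$ is within total variation distance $\varepsilon$ of their law in $\mathcal N_r[\mu,t]$.*

*(ii) Let $f$ be a measurable function of a flow's data $(r,s,\theta)$ and of its shapes and outcomes at nominal times up to $T$, with $|f|\le1$. Then*
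$$\mathbb E\Big|\frac1N\sum_{\text{flows with }s\le T}f\;-\;\sum_r\int_0^T\!\!\int E_{r,s,\theta}[f]\,\pi_r(d\theta)\,\nu_r(s)\,ds\Big|^2\le\varepsilon .$$

For fixed $T$, a bound $\bar x$ follows from (A2), so $\eta\to0$ is enough for convergence. If $\eta=O(1/N)$ and the limit rates stay bounded, $T$ may grow as a small multiple of $\log N/\log\log N$.

In the proof, $\Lambda=T+\log(1/\eta)$, and $C$ denotes constants with the same dependence as $A$. Since $N\ge\Lambda^{AT}$, a large choice of $A$ makes $N$ exceed any required fixed power of $\Lambda$.

Only slots with nominal time at most $T+d_*+1$ will matter. By (A2), their indices and offsets are at most $K=\lceil(T+d_*+3)^\kappa\rceil$. Set
$$R=C_0K\log(1/\eta),$$
with $C_0$ large. In particular $K+b\le R/2$ and $R/N<\tau_0/2$.

### A. The memory of the queues

Consider a slot $v$ of class $r$ with nominal time $t_v$. Its *neighbourhood* consists of the slots of class $q$ with nominal times $t_v+d+u/N$, where $(q,d)\in\mathcal D_r$ and $|u|\le R$.

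The *local calculation* at $v$ runs $\mathcal N_r$ from empty, using only packets that enter during fast time $[-R/2,R/2]$. All these packets belong to slots in the neighbourhood. A *gap* is an interval of length $b+1$ in $[-R/2,0]$ during which no packet enters any input.

**Lemma 1.** *If there is a gap, the local calculation gives the true evolution of $\mathcal N_r$ on $[0,R/2]$, and hence the true outcome of $v$. This holds both in the real network and in $\mathcal N_r[\mu,t_v]$. In the latter, if $t_v+d_r\le T+d_*$, a gap exists with probability at least $1-\eta$.*

*Proof.* A packet present at a node at fast time $u$ entered through an input in $\mathcal D_r$ during $[u-b,u]$. So all nodes are empty at the end of a gap, and later entries determine the evolution from then on. The packets of $v$ have left by time $K+b\le R/2$.

In $\mathcal N_r[\mu,t_v]$, the number of flights with a packet in a given interval of length $b+1$ is Poisson, with mean at most $|\mathcal D_r|\bar x(b+1)$. Intervals more than $K$ apart involve disjoint sets of flights. There are at least $R/(CK)$ such intervals in $[-R/2,0]$. A large $C_0$ gives the claim. ∎

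### B. Comparison with a tree

We now build a random tree of flows. Its root is a *probe*, meaning a single empty slot at a fixed time $t\le T$. Alternatively, we use one or two root flows of given classes, with independent parameters and with independent start times uniform on $[0,T]$.

We *open* the probe, or every slot of the root flows with nominal time at most $T$. To open a slot $v$ of class $r$, attach to it a fresh Poisson process of flows. For each $(q,d)\in\mathcal D_r$ and $k\le K$, this process has intensity
$$\nu_q(s)\,du\,\pi_q(d\theta),\qquad s=t_v+d+u/N-a_k(\theta),\qquad |u|\le R.\tag{4}$$
We say that the new flow is *attached by* slot $k$. We then open its slots $j$ with $a_j\le a_k-d_q-\tau_0$, and continue.

The quantity $t_v+d_r$ falls by at least $\tau_0/2$ in each generation. Hence the depth is at most $CT$.

A slot of index at most $K$ is *free* unless its flow was attached by it. Every opened slot is free. A *clash* is a pair of distinct free slots whose nominal times differ by $d-d'$, up to an error of $2R/N$, for some lags $d,d'$ appearing in the sets $\mathcal D_r$. Recall that $0$ is such a lag.

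**Lemma 2.** *The expected number of opened slots is at most $\Lambda^{CT}$. The probability of a clash is at most $\Lambda^{CT}\eta$.*

*Proof.* Enlarge the tree by replacing $\nu_q$ with $\bar\nu$ in (4) and opening every free slot, down to depth $CT$. The original tree is obtained by deleting branches.

In the enlarged tree, each opened slot receives a Poisson number of flows with mean at most $CKR$, and each flow has at most $K$ free slots. The total number of free slots therefore has second moment at most $\Lambda^{CT}$.

Condition on the genealogy and on the labels $(q,d,k,u)$. The parameters $\theta$ remain independent, with laws $\pi_q$. Consider two distinct free slots $v$ and $w$. If they belong to the same flow, (A3) shows that they clash with probability at most $CR\eta$.

Otherwise, name them so that the flow of $w$ is not an ancestor of the flow of $v$. Suppose this flow was attached by slot $k$ and $w$ is its slot $j$. Then $t_w$ is its attachment time plus $(a_j-a_k)(\theta)$. Neither the attachment time nor $t_v$ depends on this $\theta$, so (A3) again gives $CR\eta$. If instead this flow is a root, its uniform start time gives the bound $CR/N\le CR\eta$.

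Summing over pairs completes the proof. ∎

**Lemma 3.** *The tree can be coupled with the real flows, with the roots added, so that the following holds when there is no clash. The real neighbourhood of each opened slot $v$ consists exactly of $v$ and the slots by which flows were attached to $v$.*

*Proof.* Open the slots one at a time. Let $S_v$ be the set of flow data $(q,s,\theta)$ having a slot in the neighbourhood of $v$.

Of the flows attached to $v$, discard any that lie in $S_w$ for a previously opened slot $w$. Also discard any that were not attached by their lowest-numbered slot in the neighbourhood. Since $du=N\,ds$, the remaining flows form a Poisson process with the real intensity on $S_v\setminus\bigcup_wS_w$.

Each of these regions is determined before it is filled. At the end, fill the unexplored region with an independent Poisson process. The result has the law of the real flows and is independent of the roots.

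Suppose there is no clash. A free slot other than $v$ cannot lie in the neighbourhood of $v$. A slot attached to $w\ne v$ cannot lie there either, since $v$ and $w$ would then clash. So no flow was discarded, and the neighbourhoods are as stated. ∎

### C. Proof of Result 2

Evaluate the tree from its earliest slots towards the roots. Use (A1) for shapes and the local calculation for outcomes. Let $\tilde P_{r,s,\theta}$ be the resulting law of a flow with given data. Define $\tilde\mu$ by the right side of (1), with $\tilde P$ in place of $P$.

Different attached flows have independent subtrees. By the marking theorem, the nonempty flights attached to $v$ at input $(q,d)$ form a Poisson process with intensity
$$du\;\tilde\mu_q(t_v+d+u/N)(d\zeta).\tag{5}$$
Given the data of a flow, these processes are independent across its opened slots.

For $t\le T+d_*$, define, with total variation norms,
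$$e(t)=\sup_{q,\;t'\le t+R/N}\|\tilde\mu_q(t')-\mu_q(t')\|\;+\sup_{q,\;t'\le t,\;|h|\le R/N}\|\mu_q(t'+h)-\mu_q(t')\| .$$

Two Poisson processes can be coupled to differ with probability at most the norm of the difference of their intensities. So (5) can be coupled with the input of $\mathcal N_r[\mu,t_v]$ on $[-R,R]$, with error at most $CR\,e(t_v+d_r)$. By Lemma 1, each of the following is then at most
$$C\big(R\,e(t_v+d_r)+\eta\big):\tag{6}$$

- the probability that there is no gap at $v$ in the tree;
- the distance between the law of the tree's outcome at $v$, given its shape $\zeta$, and $Q_{r,t_v}(\zeta,\cdot)$;
- the distance between $Q_{r,t_v+h}(\zeta,\cdot)$ and $Q_{r,t_v}(\zeta,\cdot)$, for $|h|\le R/N$ with $t_v+h+d_r\le T+d_*$.

Now couple two copies of a flow slot by slot in (1). There are at most $K$ terms, and each involves at most $K$ earlier outcomes. By (A1), the relevant slots satisfy $t_v+d_r\le t-\tau_0/2$. A shift by $h$ changes $\nu_r$ by at most $CR/N$, and it does not change the flow's rule. Therefore
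$$e(t)\le\Lambda^C\big(e(t-\tau_0/2)+\eta\big).$$
As $e(t)=0$ for $t\le-1$, we obtain $e(T+d_*)\le\Lambda^{CT}\eta$.

Whether a slot is opened is decided before its subtree is drawn. So Lemma 2 and (6) show that, with probability at least $1-\Lambda^{CT}\eta$, there is no clash and every opened slot has a gap. On this event, induction from the earliest slots, using (A1) and Lemmas 1 and 3, shows that all the computed shapes and outcomes equal the real ones.

With a probe as root, this proves (i).

For (ii), we use the Mecke formula [14]. It expresses the expected sum over flows, or over ordered pairs of distinct flows, as an integral over one or two flows added to the system. After division by $N$, the measure for an added flow is at most $T\bar\nu$ times the law of a root.

Given their data, two roots evolve independently in the tree. By (6), each has a law within $\Lambda^{CT}\eta$ of $P_{r,s,\theta}$. The diagonal terms in the second moment contribute at most $CT/N$. Expanding the square gives (ii). ∎

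*Discussion.* For one link and sources of type (a) or (c), part (i) is the $M/D/1/B$ law and part (ii) gives independent losses. For type (b), the input is a Poisson process of flights rather than of packets.

Consider also the topology of [1], in which two edge routers feed a core router. With sources of type (a) or (c), the edge queues are $M/D/1/B$. The core is fed by their departures and need not be. For example, if $c\ge c_1+c_2$, it receives at most $cu+2$ packets in fast time $u$. It then loses nothing when $B\ge2$.

## V. Single bottleneck with finite files

Take one link and one class of sources of type (a), with the following restrictions.

- Each flow transmits at least one and at most $M$ packets, including retransmissions.
- The pair $(\tau,\Delta)$ has a fixed Lipschitz density on a closed rectangle in $\{0<\Delta<\tau\}$. It is independent of the file size and protocol, whose law is also fixed.
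- Each entry is postponed by $\xi/N$. The variables $\xi$ are independent and uniform on $[0,\xi_0]$, where $\xi_0>0$ is fixed but may be arbitrarily small.

We regard the variables $\xi$, one for each slot, as part of $\theta$. They do not change (2). Nor can they create Poisson arrivals by themselves, since in (3) they only add $\xi_0$ to $N\sigma_N$.

Call (2) *stable* if there are $S,\gamma_0>0$ with the following property. For every $T$, every $\gamma\le\gamma_0$, and every bounded measurable $y\ge0$ vanishing on $(-\infty,0]$,
$$\sup_{t\le T}|y-\Phi(y)|\le\gamma\quad\Longrightarrow\quad\sup_{t\le T}|y-x|\le S\gamma .\tag{7}$$

**Result 3.** *In this setting, suppose that (2) is stable, and fix $0<\beta<1$. Uniformly over $t\le N^\beta$, the arrivals and queue length during $[t,t+1/N]$, read in fast time, are within total variation distance $N^{-(1-\beta)/3+o(1)}$ of those of a stationary $M/D/1/B$ queue with arrival rate $x(t)$ and service rate $c$.*

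A flow now needs only $K\le2M^2$ slots. We have $a_k\le D$ for a fixed integer $D$, and offsets are at most $U=M(b+\xi_0)$. Each difference $a_k-a_j$ with $j\ne k$ has a bounded density, so $\eta=O(1/N)$.

In this section $R=\log^2N$. We write $X\lesssim Y$ if $X\le(\log N)^CY$ for large $N$, with $C$ independent of $N$ and of time.

### A. Restarting the tree

For an integer $n\ge0$, call a flow *old* if it starts before time $n$. Let $\mathcal F_n$ be generated by the old flows. It determines the real outcome of every slot with nominal time at most $n-1$.

Define the *$n$-tree* by making two changes to the earlier construction.

- A slot with nominal time at most $n-1$ is not opened. It receives its real outcome.
- When a later slot is opened, only flows starting at or after $n$ are drawn afresh from (4). We also attach the real old flows, by each of their slots in the neighbourhood other than the opened slot itself.

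Let $\varphi$ be the density of $\xi$, and let $\delta_k^\circ$ be the offset in slot $k$ before its own jitter is added. Put
$$F_{k,u}=\mathbf 1\{\text{slot }k\text{ is used}\}\,\varphi(u-\delta_k^\circ).$$
For $t\ge n+D+1$, define
$$y_n(t)=\sum_k\int_0^U\mathbb E\big[\nu(s)F_{k,u}\,\big|\,\mathcal F_n\big]\,du .\tag{8}$$
Here $F_{k,u}$ is computed on the $n$-tree of a flow with a fresh parameter $\theta$ and start time $s=t-u/N-a_k$. We treat this flow as attached to a probe by slot $k$. For $n=0$ there are no old flows, and we use (8) for every $t$.

The functions $y_n$ are bounded by a constant. By the marking theorem, at times beyond the reach of the old flows, the packets attached to a slot are conditionally Poisson with intensity $y_n$ in fast time.

Define $\tilde\Phi(y)(t)$ by (8), but let the flow meet independent Poisson packets of intensity $y$ in each of its local calculations. Then
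$$y_n(t)=\tilde\Phi(y_n)(t)\qquad\text{for }t\ge n+2D+2,\tag{9}$$
and (9) holds for all $t$ when $n=0$. Poisson coupling and the bounded densities of $a_k-a_j$ give
$$|\tilde\Phi(y)(t)-\tilde\Phi(y')(t)|\lesssim\int_{t-D-1/2}^{\,t-\tau_0/2}|y-y'| .\tag{10}$$

**Lemma 4.** *Let $n\le t\le n+2D+4$.*

*(i) The real system and the $n$-tree of a probe at $t$ can be coupled, with the same old flows, so that the following fails with probability $\lesssim1/N$: they have the same packets in the local calculation at $t$, and these packets leave a gap.*

*(ii) If also $t\ge n+D+2$, then $\mathbb E|y_{n+1}(t)-y_n(t)|^2\lesssim1/N$.*

*Proof.* Start with a tree in which all flows are drawn afresh, and stop opening slots at time $n-1$. Its depth is bounded. The proof of Lemma 2 shows that its expected size is $\lesssim1$ and that it has a clash with probability $\lesssim1/N$.

In each neighbourhood the attached nominal times are Poisson, with rate at most $K\bar\nu$. They leave an empty interval of length $U+b+1$ in $[-R/2,0]$, except with probability $e^{-R/C}$. Such an interval gives a gap whatever the shapes may be.

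The construction in Lemma 3 can be applied separately to each range of start times. In each range, it couples fresh sampling at every opened slot with sampling from one Poisson process. Without a clash, both methods give the same neighbourhoods. We use the same old flows, including those in the unexplored region, in all the constructions below. The outcomes up to time $n-1$ then agree as well.

For (i), the real system uses one Poisson process throughout, whereas the $n$-tree samples afresh from time $n$. With no clash and with all gaps present, Lemma 1 and induction show that they agree.

For (ii), fix $k$ and $u$. Let $X,X'$ be the values of $\nu(s)F_{k,u}$ on two $(n+1)$-trees that are independent given $\mathcal F_{n+1}$. Define $Y,Y'$ likewise, using $n$-trees and $\mathcal F_n$. In each pair, treat both root flows as attached to the same probe.

Extend the first pair down to time $n-1$ by exploring the real neighbourhoods. When gaps are present, this recovers the real outcomes that the pair uses. The two pairs then differ only in how they sample the flows starting in $[n,n+1)$. So they can be coupled, with the same $\mathcal F_n$, such that $(X,X')=(Y,Y')$ except with probability $\lesssim1/N$.

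Put $m=\mathbb E[Y\mid\mathcal F_n]$. All these variables are bounded, and $\mathbb E[(Y-m)(Y'-m)]=0$. Hence
$$\mathbb E\big(\mathbb E[X\mid\mathcal F_{n+1}]-m\big)^2=\mathbb E[(X-m)(X'-m)]\lesssim1/N .$$
Summing over $k$ and integrating over $u$ proves (ii). ∎

### B. Removal of fine structure

The functions $y_n$ need not be nearly constant over a transmission time. The next lemma shows that their variation on this scale has only a second-order effect.

**Lemma 5.** *Suppose that (2) is stable. If $0\le y\le C$, and $|y-x|\le\gamma$ on $[t-D-1,\,t-\tau_0/2]$, then*
$$|\tilde\Phi(y)(t)-\Phi(y)(t)|\lesssim\gamma^2+1/N .$$

*Proof.* For $h>0$, the function $x(\cdot-h)$ solves (2) with error at most $Ch$, because $\nu$ is Lipschitz. By (7), $x$ is Lipschitz on the whole line.

Cut the parameter rectangle into polygons along the lines $i\tau=j\Delta$, for $1\le i,j\le2M$. On each polygon, every comparison of nominal times made by the source has a fixed result. Outside a set of probability $O(1/N)$ near the lines, the offsets cannot reverse a strict comparison. So, at a cost of $O(1/N)$, we may take the rule defining $F_{k,u}$ to be independent of $(\tau,\Delta)$ on each polygon. At the same cost we replace $\nu(s)$ by $\nu(t-a_k)$.

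Fix $k$, $u$ and a polygon, and put $t_j=t-a_k+a_j$. Average $F_{k,u}$ over the file size, protocol and earlier jitters. This gives a bounded function $F$ of the Poisson packets met in the slots $j$ with $a_j\le a_k-\tau$. In slot $j$ their intensity at fast time $v\in[-R/2,R/2]$ is
$$y\big(t_j+(v-u)/N\big).$$
We compare this with the constant intensity $y(t_j)$, by expanding both about the constant $x(t_j)$.

We use the perturbation formula for finite Poisson processes [14]. If $\lambda\ge0$ and $\lambda+f\ge0$, then
$$\Big|\mathbb E_{\lambda+f}F-\mathbb E_\lambda F-\int g\,f\Big|\le2\|F\|_\infty\|f\|_1^2 ,$$
where $g$ is the expected change in $F$, under $\lambda$, on adding one point.

Both remainders are $\lesssim\gamma^2+1/N$. After averaging over $(\tau,\Delta)$, the difference of the linear terms is a sum over $j$ of
$$\int_{-R/2}^{R/2}\!\iint\psi_{j,v}(\tau,\Delta)\,\Big[y\big(t_j+(v-u)/N\big)-y(t_j)\Big]\,d\tau\,d\Delta\;dv .\tag{11}$$
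Here $\psi_{j,v}$ is the product of $g(j,v)$, $\nu(t-a_k)$, the parameter density and the indicator of the polygon.

On the polygon, $g(j,v)$ depends on $(\tau,\Delta)$ only through the numbers $x(t_i)$. By Poisson coupling it is Lipschitz, with constant $\lesssim1$. Translating $\psi_{j,v}$ by a vector of length $h$ therefore changes it by $\lesssim h$ in $L^1$.

Now $t_j$ is a nonconstant affine function of $(\tau,\Delta)$. A translation of length $O(R/N)$ changes it by $(v-u)/N$. Making this substitution in the first term of (11) shows that (11) is $\lesssim1/N$.

It remains to evaluate the expression with the constant intensities $y(t_j)$. These do not depend on $u$, so integration over $u$ turns $F_{k,u}$ into the indicator that slot $k$ is used. A gap is present except with probability $e^{-R/C}$. Up to that error, a packet in slot $j$ is lost with probability $L_B(y(t_j)/c)$, whatever its offset. The expression is thus $\Phi(y)(t)+O(1/N)$. ∎

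### C. Proof of Result 3

Put $\alpha=(1-\beta)/3$ and define
$$n(t)=\max\{0,\lfloor t\rfloor-2D-3\},\qquad y(t)=y_{n(t)}(t),\qquad e_n=\int_{n+D+2}^{\,n+2D+4}|y_n-y| .$$
On this interval, $y_n-y$ is a sum of boundedly many differences covered by Lemma 4(ii). Hence $\mathbb Ee_n^2\lesssim1/N$. By Markov's inequality, the event
$$\mathcal G=\{e_n\le N^{-\alpha}\text{ for all }n\le N^\beta+1\}$$
fails with probability $\lesssim N^{\beta+2\alpha-1}=N^{-\alpha}$.

On $\mathcal G$, equations (9) and (10) give $|y-\tilde\Phi(y)|\lesssim N^{-\alpha}$ up to time $N^\beta+1$.

Suppose that $|y-x|\le N^{-2\alpha/3}$ up to time $t-\tau_0/2$. Lemma 5 then gives $|y-\Phi(y)|\lesssim N^{-\alpha}$ up to time $t$. By (7),
$$|y-x|\lesssim N^{-\alpha}\tag{12}$$
up to time $t$. For large $N$ this implies the supposition up to time $t$. Both $x$ and $y$ vanish at negative times, so induction proves (12) up to time $N^\beta+1$.

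Finally, fix $t\le N^\beta$ and let $n=n(t)$. Within distance $R/N$ of $t$, equations (9) and (10) show on $\mathcal G$ that $y_n$ and $y$ are both within $\lesssim N^{-\alpha}$ of $\tilde\Phi(y)$. By (12) and the Lipschitz property of $x$, we have $|y_n-x(t)|\lesssim N^{-\alpha}$ there.

Given $\mathcal F_n$, the packets attached to a probe at $t$ in the $n$-tree are Poisson with intensity $y_n$. They can therefore be coupled with a Poisson process of rate $x(t)$, with total error $\lesssim N^{-\alpha}$. Lemma 4(i) and Lemma 1 transfer this to the real arrivals and queue. ∎

## VI. Impact of buffer sizing on system performance

We now give an explicit condition for stability in the setting of Section V. Let $\bar m$ be the mean number of packets sent by a flow that suffers no loss. Define the offered load as $\rho=\bar\nu\bar m/c$.

**Result 4.** *Suppose that $\rho<1$, and put $\rho'=(1+\rho)/2$. There is a constant $C(\rho)$ such that, if*
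$$B\ge C(\rho)\log(2M),$$
*then (2) is stable and $x(t)\le\rho'c$ for all $t$. Consequently, for each $\beta<1$ and uniformly over $t\le N^\beta$, the expected numbers of arrivals and losses in $[t,t+1/N]$ are*
$$x(t)+o(1)\qquad\text{and}\qquad x(t)L_B\big(x(t)/c\big)+o(1),$$
*with $L_B(x(t)/c)\le(\rho')^B$.*

*Proof.* For $a<1$, let $q(a)$ be the probability that a stationary $M/D/1$ queue with load $a$ holds at least $B$ packets. The finite-buffer formula and the Pollaczek–Khinchine formula [15] state that
$$L_B(a)=\frac{(1-a)\,q(a)}{1-a\,q(a)},\qquad q(a)=\sum_{n\ge B}(1-a)a^n\,\mathbb P(V_1+\dots+V_n>B-1),$$
where the $V_i$ are independent and uniform on $[0,1]$. Hence
$$L_B(a)\le q(a)\le a^B,\qquad |q'(a)|\le\sum_{n\ge B}(n+1)a^{n-1}.$$
We can therefore choose $C(\rho)$ so that, on $[0,\rho']$,
$$2M^3L_B\le\frac{1-\rho}4,\qquad 2M^3|L_B'|\le\frac12 .\tag{13}$$

A flow has at most $2M^2$ slots and sends at most $M$ packets. Also $\bar\nu\le c$, since $\bar m\ge1$. Coupling the losses packet by packet in (2) gives
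$$|\Phi(y)(t)-\Phi(y')(t)|\le2cM^3\sup_{t'\le t-\tau_0}\big|L_B(y(t')/c)-L_B(y'(t')/c)\big| .\tag{14}$$
Moreover $\Phi(0)\le\bar\nu\bar m=\rho c$.

Let $y$ be as in (7), with $\gamma\le\gamma_0=c(1-\rho)/4$. By (13) and (14), induction in steps of $\tau_0$ gives $y\le\rho'c$ up to time $T$. The same holds for $x$. A second use of (13) and (14) gives
$$\sup_{t\le T}|y-x|\le\gamma+\tfrac12\sup_{t\le T}|y-x| .$$
Thus (7) holds with $S=2$.

The number of arrivals in $[t,t+1/N]$ is at most $K$ times the number of flows with a slot in $[t-U/N,\,t+1/N]$. The latter is Poisson with bounded mean. So the total variation estimate of Result 3 also gives convergence of the means. ∎

This yields a logarithmic buffer rule, in the spirit of [7], for unpaced and self-clocked sources, with no independence assumption on their packets.

## VII. Conclusions

We derived the small-buffer loss model of TCP from packet dynamics. For paced sources, and for self-clocked sources behind slow access links with dispersed spacings, a single bottleneck is $M/D/1/B$ in the limit on bounded time intervals. This holds once round trip times are spread over many transmission times, and for self-clocked sources it can fail with any smaller spread. In a feedforward network, the correct loss probabilities are those of the whole open-loop network. They need not be given by a separate $M/D/1/B$ formula at each link.

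The traffic obeys the delay equation (1). Under the restrictions of Section V, stability of this equation carries the approximation to polynomial times, and a logarithmic buffer ensures stability below full load.

Several questions remain open. We have not treated the stationary regime at fixed $N$, and for infinite files our time horizon is only close to logarithmic. Identical slow access links violate (A3), and the delay-based component of Compound TCP is outside our model. Finally, the fluid model of [1] makes the further approximation of replacing all windows by their mean. Equation (2) does not make this approximation, and so it provides a reference against which that step can be tested.
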